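# Universal Output-Feedback Synchronization of Three or More Linear Systems by Time-Varying Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of at least three identical linear time-invariant systems $(A,B,C)$, coupled through relative outputs by a constant gain and by scalar weights that follow an open-loop schedule. The graph is connected and each link carries one real weight per direction. Synchronization is possible if and only if the systems are stabilizable and detectable and, when $CB=0$, the poles of their transfer function (if any) have negative sum. The main result is that *one* schedule serves all such systems, of every order, on all such graphs. It attains the best exponential rate available to any linear memoryless coupling of relative outputs. Its weights take both signs and grow at most like $\sqrt t$. Only the constant gain depends on the model, and for single-input single-output (SISO) systems it depends only on the sign of $CB$. For SISO systems with $CB=0$ on graphs containing a triangle, a model-dependent periodic schedule with weights $0$ and $1$ suffices. Periodic signed weights also locally synchronize analytic SISO oscillators near an attractor, under controllability, observability and trace conditions.

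## 1 Introduction

Diffusive coupling is the simplest mechanism by which dynamical systems synchronize. Each unit reacts to the present difference between its output and those of its neighbors, and stores nothing. It is natural to ask which systems can be synchronized in this way, and how much must be known about them to design the coupling.

Let $\mathscr P=(A,B,C)$ be a linear time-invariant system, and take $N$ copies

$$\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i, \tag{1}$$

with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, $y_i\in\mathbb R^q$. The copies sit at the nodes of a graph and interact through

$$u_i=K\sum_{j\sim i}\sigma_{ij}(t)\,(y_j-y_i), \tag{2}$$

where the sum runs over the neighbors of $i$. The gain $K\in\mathbb R^{m\times q}$ is constant. The real weights $\sigma_{ij}(t)$ are fixed in advance, and $\sigma_{ij}$ may differ from $\sigma_{ji}$.

Xia and Scardovi [1] studied (1), (2) with constant weights. They proved that, for odd $N$, a synchronizing network exists exactly when the synchronization region $\{s\in\mathbb C: A-sBKC\text{ is Hurwitz}\}$ is non-empty for some $K$. For even $N$ the condition is static output-feedback stabilizability, which is now known to be NP-hard to decide [2]. They left the design of the gain and of the topology open. Since the region can be empty even for minimal second order systems, the usual remedy is to equip every node with a dynamic controller based on the model [3, 4].

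Another remedy is to let the coupling depend on time. For $N=2$ this leads to Brockett's stabilization problem [5]. Published results on it include criteria for low orders and sufficient conditions for particular classes of plants [6, 7, 8]. More general results are available when past outputs are stored, by sampling or by delays [9, 10]. When the whole state is accessible, vibrations or noise can stabilize systems with $\operatorname{tr}A<0$ [11, 12]. Controllers that need little knowledge of the plant are classical [13], but they are adaptive and nonlinear. For oscillator networks, Zhang and Strogatz [14] showed that commuting time-varying Laplacians can outperform all static networks under a coupling budget, and asked what non-commuting ones can add. State-dependent switching is considered in [15].

We settle the existence question for (1), (2) when $N\ge3$, with no budget on the weights. The answer is the sign of one explicit number $\mu(\mathscr P)$, and neither the parity of $N$ nor the choice of connected graph matters. We then show that the weights need not be designed for the system at all. A single schedule, in which at most one node listens to one neighbor at any time, achieves the optimal exponent $\mu(\mathscr P)$ for every system, with a suitable constant gain, on every connected graph with at least three nodes. The nodes need distinct labels and a common clock. The result is asymptotic, and we give no useful bound on the transients.

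The proof uses Lie extensions [16] and polynomial approximation over a family of systems, as in ensemble control [17]. The additional ingredient is supplied by the network. As soon as $N\ge3$, opposite weights on the two directions of a link produce a nonzero interconnection matrix whose square is zero. Along such a matrix the closed loop depends affinely on the weight, however large the weight is.

Section 2 fixes the notation. Section 3 contains the characterization and the universal schedule. Section 4 treats SISO systems, first with weights in $\{0,1\}$ and then with nonlinear dynamics. Examples along the way show that the main hypotheses cannot be dropped.

## 2 Preliminaries

### 2.1 Notations

Norms are Euclidean or induced, $[X,Y]=XY-YX$, and $\mathfrak{sl}(V)$ is the Lie algebra of traceless endomorphisms of $V$. The controllable and observable subsystem of $\mathscr P$ is $(\tilde A,\tilde B,\tilde C)$, and its order is $\tilde n$. Note that $\tilde C\tilde B=CB$.

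A family of real $n\times n$ matrices is *generating* if the products of one or more of its members span $\mathbb R^{n\times n}$. We use two classical facts.

- By Burnside's theorem, a family is generating if and only if it has a nonzero member and its only common invariant subspaces in $\mathbb C^n$ are $0$ and $\mathbb C^n$.
- For every $n$ there is a *central polynomial* [18]. This is a real polynomial in non-commuting variables, without constant term, whose values on $\mathbb R^{n\times n}$ are multiples of the identity and are not all zero. Padding with zeros shows that it vanishes on smaller matrices.

### 2.2 Graph theory

A graph $\mathscr G$ has nodes $1,\dots,N$ and undirected links. We write $\mathcal G$ for the set of all connected graphs with at least three nodes, and $\ell(\mathscr G)$ for the number of links. For $\mathscr G\in\mathcal G$ we put $\nu(\mathscr G)=\ell(\mathscr G)/(N-1)\ge1$.

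A *schedule* is a family $\sigma=(\sigma_{ij})$ of real functions of time, indexed by the ordered pairs of distinct positive integers. We require that every bounded interval splits into finitely many subintervals, on each of which the weights are constant and at most one is nonzero. A schedule can be run on any graph, since (2) ignores the pairs that are not links.

Let $V=\mathbb R^N/\operatorname{span}(\mathbf 1_N)$, where $\mathbf 1_N$ is the vector of ones. Let $v_i\in V$ be the class of the $i$-th unit vector, and let $\beta_{ij}$ be the functional $w\mapsto w_i-w_j$ on $V$. Define

$$P_{ij}(\mathscr G)=\begin{cases}v_i\beta_{ij}&\text{if }\{i,j\}\text{ is a link of }\mathscr G,\\ 0&\text{otherwise.}\end{cases}$$

For a link, $\operatorname{tr}P_{ij}=1$. The reduced interconnection matrix is $\tilde L(t)=\sum\sigma_{ij}(t)P_{ij}$.

## 3 Synchronizability and the universal schedule

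Let $e\in V\otimes\mathbb R^n$ be the class of $(x_1,\dots,x_N)$ modulo the synchronized states. With $D=BKC$, equations (1), (2) give

$$\dot e=\big(I\otimes A-\tilde L(t)\otimes D\big)e. \tag{3}$$

We denote the transition matrix of (3) by $\Phi(t,s)$.

**Definition 1.** A network *synchronizes* if $e(t)\to0$ for all initial conditions. When the coupling is linear, its *synchronization exponent* is $\lambda=\limsup_{t\to\infty}t^{-1}\log\|\Phi(t,0)\|$.

**Definition 2.** Let $\mu_0$ be the largest real part of an uncontrollable or unobservable eigenvalue of $\mathscr P$, with $\mu_0=-\infty$ if there is none. Set

$$\mu(\mathscr P)=\begin{cases}\max\{\mu_0,\ \operatorname{tr}\tilde A/\tilde n\}&\text{if }CB=0\text{ and }\tilde n\ge1,\\ \mu_0&\text{otherwise.}\end{cases}$$

This number limits a much larger class of couplings than (2). By a *memoryless coupling* we mean any law $u_i=\phi_i(t,y_1-y_N,\dots,y_{N-1}-y_N)$ whose solutions exist for all $t\ge0$. We assume that the $\phi_i$ and their Jacobians in the outputs are continuous apart from jumps at isolated times. The volume argument below is standard for Brockett's problem [5, 6].

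**Proposition 1.** *If a memoryless coupling synchronizes $N\ge2$ copies of $\mathscr P$, then $\mu(\mathscr P)<0$. Every linear memoryless coupling has $\lambda\ge\mu(\mathscr P)$.*

*Proof.* The error obeys an equation $\dot e=(I\otimes A)e+(I\otimes B)\phi(t,(I\otimes C)e)$. Its uncontrollable part evolves freely, and adding a free unobservable motion to a solution gives another solution. Hence synchronization forces $\mu_0<0$, and $\lambda\ge\mu_0$ in the linear case.

Suppose that $CB=0$ and $\tilde n\ge1$. Restricting to the controllable subspace and factoring out its unobservable part gives the same equation for $(\tilde A,\tilde B,\tilde C)$. Its divergence is the constant $(N-1)\operatorname{tr}\tilde A$. In the linear case Liouville's formula yields $\lambda\ge\operatorname{tr}\tilde A/\tilde n$. In general, if all solutions tend to zero, then by Egorov's theorem they do so uniformly, along integer times, on a set of positive volume. The volume of its image tends to zero, so $\operatorname{tr}\tilde A<0$. ∎

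To prove the converse we control many networks at once. The next two lemmas use the following setting.

Let $\Theta$ be a compact metric space and let $n(\theta)\ge1$ be a locally constant integer. Let $\mathcal C$ be the Banach algebra of continuous functions $a$ on $\Theta$ with $a(\theta)\in\mathbb R^{n(\theta)\times n(\theta)}$. We are given a real-analytic map $E:\mathbb R\to\mathcal C$ such that $\{E(t,\theta):t\in\mathbb R\}$ is generating for each $\theta$. Two points $\theta,\theta'$ are *equivalent* if

$$E(t,\theta')=TE(t,\theta)T^{-1}\quad\text{for all }t \tag{4}$$

for some invertible real $T$. A function $a\in\mathcal C$ is *covariant* if (4) always implies $a(\theta')=Ta(\theta)T^{-1}$. The covariant functions form a closed algebra $\mathcal A$ that contains the identity.

The first lemma is a Stone–Weierstrass theorem, similar to those known for $C^*$-algebras [19].

**Lemma 1.** *The products $E(t_1)\cdots E(t_k)$, $k\ge1$, span a dense subspace of $\mathcal A$. Every traceless element of $\mathcal A$ is a limit of sums of commutators of elements of $\mathcal A$.*

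*Proof.* Let $\mathcal A'\subseteq\mathcal A$ be the closed span of the products. Let $n$ be the largest order, and let $\Theta_n$ be the set where it is attained. Let $\mathcal Z$ be the closed algebra of real functions $f$ that vanish off $\Theta_n$ and satisfy $fI\in\mathcal A'$. These functions are constant on equivalence classes.

Evaluation at any $\theta\in\Theta_n$ maps $\mathcal A'$ onto the simple algebra $\mathbb R^{n\times n}$. If two evaluations have the same kernel, they differ by an automorphism of $\mathbb R^{n\times n}$. Every such automorphism is inner, so the two points are equivalent. At two inequivalent points the kernels are therefore distinct maximal ideals, and the two values of an element of $\mathcal A'$ can be prescribed independently.

Substituting elements of $\mathcal A'$ in a central polynomial now shows that $\mathcal Z$ has no common zero on $\Theta_n$ and separates its equivalence classes. The space of classes is thus compact Hausdorff. By the real Stone–Weierstrass theorem, $\mathcal Z$ consists of all continuous functions on it.

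Let $a\in\mathcal A$ and $\varepsilon>0$. For $\theta\in\Theta_n$ choose $a_\theta\in\mathcal A'$ with $a_\theta(\theta)=a(\theta)$. By covariance the two functions agree on the class of $\theta$. By compactness they differ by less than $\varepsilon$ over a neighborhood of this class in the space of classes. A finite partition of unity $f_j\in\mathcal Z$ gives an element $\sum f_ja_{\theta_j}\in\mathcal A'$ within $\varepsilon$ of $1_{\Theta_n}a$. If $a$ is traceless, each $a_\theta$ can be taken to be a sum of commutators, and then $\sum f_ja_{\theta_j}$ is one too.

Both claims therefore hold for functions supported on $\Theta_n$. In particular $(1-1_{\Theta_n})E(t)\in\mathcal A'$, and we conclude by induction on the largest order. ∎

Now let $\Gamma\subset\mathcal G$ be finite and consider, for all $(\mathscr G,\theta)\in\Gamma\times\Theta$, the equation

$$\dot Z=-\big(\tilde L(t)\otimes E(t,\theta)\big)Z. \tag{5}$$

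**Lemma 2.** *Let $Y$ be a finite sum of terms $X\otimes a$, where $X$ assigns an endomorphism of $V$ to each graph in $\Gamma$, and $a\in\mathcal A$. Suppose that, for a real constant $\kappa$,*

$$\operatorname{tr}Y(\mathscr G,\theta)=-\kappa\,\ell(\mathscr G)\operatorname{tr}E(0,\theta).$$

*Then $e^Y$ is a limit, uniformly on $\Gamma\times\Theta$, of transition matrices of (5) over $[0,1]$ produced by schedules independent of $\mathscr G$ and $\theta$.*

*Proof.* *Step 1: the available directions.* Let $\mathcal R(s,t)$ be the uniform closure of the set of transition matrices over $[s,t]$, viewed as functions on $\Gamma\times\Theta$. Zero weights give the identity, so this set increases with the interval. Put $\mathcal R_t=\bigcap_{\delta>0}\mathcal R(t,t+\delta)$.

The closed set $\mathcal R_t$ is a semigroup. To approximate $G_2G_1$, first approximate $G_2$ on $[t,t+\delta]$. Then replace a sufficiently short initial part of that schedule by a schedule approximating $G_1$. By the Lie product and commutator formulas, which hold in any Banach algebra,

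$$\mathfrak g_t=\{W: e^{\tau W}\in\mathcal R_t\text{ for all }\tau\in\mathbb R\}\qquad\text{and}\qquad\mathfrak g=\bigcap_t\mathfrak g_t$$

are closed Lie algebras. Using the weight $\sigma_{ij}=-\tau/\delta$ on $[t,t+\delta]$ and letting $\delta\to0$ shows that $P_{ij}\otimes E(t)\in\mathfrak g_t$.

The following rule transfers directions from one time to all times.

(∗) *If $X^2=0$, $F:\mathbb R\to\mathcal C$ is analytic, and $X\otimes F(t)\in\mathfrak g_t$ for all $t$, then $X\otimes F(s)\in\mathfrak g$ for all $s$.*

Indeed, for $t<t_1<\dots<t_k<t+\delta$ and real $c_j$, the set $\mathcal R(t,t+\delta)$ contains

$$\prod_j\big(I+c_jX\otimes F(t_j)\big)=I+X\otimes\sum_jc_jF(t_j).$$

A continuous functional that annihilates $F$ on $(t,t+\delta)$ annihilates it everywhere, by analyticity. By the Hahn–Banach theorem the sums approximate every multiple of $F(s)$, which proves (∗).

*Step 2: the graph factor.* Let $\mathfrak h$ be the set of $X\in\prod_{\mathscr G\in\Gamma}\mathfrak{sl}(V)$ such that $X\otimes\mathcal A\subseteq\mathfrak g$. It is a Lie algebra, because $[X\otimes I,X'\otimes a]=[X,X']\otimes a$. We show that it is the whole product.

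Put $X_{jk}=P_{jk}-P_{kj}$. On a graph with the link $\{j,k\}$ this equals $(v_j+v_k)\beta_{jk}$, which is nonzero because $N\ge3$. On the other graphs it is zero. We have

$$X_{jk}^2=0,\qquad P_{jk}X_{jk}=0,\qquad X_{jk}P_{jk}=X_{jk}.$$

By (∗), $X_{jk}\otimes E(s)\in\mathfrak g$. If $X_{jk}\otimes a\in\mathfrak g$, then

$$[X_{jk}\otimes a,\ P_{jk}\otimes E(t)]=X_{jk}\otimes aE(t)\in\mathfrak g_t,$$

and (∗) gives $X_{jk}\otimes aE(s)\in\mathfrak g$. Induction and Lemma 1 yield $X_{jk}\in\mathfrak h$.

Next, suppose that $X\in\mathfrak h$ and $XP_{li}=0$. Then $(P_{li}X)^2=0$ and $[P_{li}\otimes E(t),X\otimes a]=P_{li}X\otimes E(t)a$. By (∗) and Lemma 1, $P_{li}X\in\mathfrak h$. Since $\beta_{jk}(v_l)=0$ for $l\notin\{j,k\}$, repeated application gives

$$P_{l_rl_{r-1}}\cdots P_{l_2l_1}P_{l_1j}X_{jk}\in\mathfrak h\qquad\text{whenever }l_1,\dots,l_r\notin\{j,k\}.$$

Fix a graph in $\Gamma$ and one of its links $\{j,k\}$. If $j,l_1,\dots,l_r$ is a path, the value of this element on the graph is $\pm v_{l_r}\beta_{jk}$. The roles of $j$ and $k$ can be exchanged, and by connectedness every other node is the end of such a path. Hence the values of $\mathfrak h$ on this graph include $w\beta_{jk}$ for all $w\in\ker\beta_{jk}$.

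The functionals $\beta_{jk}$ of a spanning tree form a basis of $V^*$. In the dual basis we have obtained all off-diagonal matrix units, and these generate $\mathfrak{sl}(V)$. Thus $\mathfrak h$ projects onto each factor, and each factor is simple.

Two different graphs differ in some link $\{j,k\}$, and $X_{jk}$ vanishes on exactly one of them. The kernels of the projections are therefore distinct maximal ideals, so each kernel projects onto every other factor. For a fixed factor, iterated brackets with one entry from each of the other kernels vanish on all the other factors and span the fixed one. Hence $\mathfrak h$ is the whole product.

*Step 3: conclusion.* We claim that $\mathfrak g$ contains every traceless finite sum of terms $X\otimes a$. It suffices to treat a sum supported on one graph. By Step 2 we may assume that it equals $I\otimes a$ there, with $a\in\mathcal A$ traceless. Choose $X\in\mathfrak h$ supported on that graph with $\operatorname{tr}X^2=N-1$. Then, all terms being supported on that graph,

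$$I\otimes[a_1,a_2]=[X\otimes a_1,X\otimes a_2]-(X^2-I)\otimes[a_1,a_2]\in\mathfrak g.$$

The claim follows from Lemma 1.

Finally, $Y+\kappa\sum_{i<j}P_{ij}\otimes E(0)$ is traceless, so it lies in $\mathfrak g$. Hence $Y\in\mathfrak g_0$ and $e^Y\in\mathcal R(0,1)$. ∎

**Definition 3.** A pair $(A,D)$ of real $n\times n$ matrices is *irreducible* if $D\ne0$ and the only subspaces of $\mathbb C^n$ invariant under both matrices are $0$ and $\mathbb C^n$.

By Burnside's theorem, irreducibility is a Zariski-open condition. The next result shows that one schedule can make all transversal modes evolve at almost the same rate, throughout a compact family.

**Theorem 1.** *Let $\Theta$ be a compact set of irreducible pairs, possibly of several orders. Let $\Gamma\subset\mathcal G$ be finite, $\kappa\in\mathbb R$ and $\varepsilon>0$. There is a schedule on $[0,1]$ such that, for all $(A,D)\in\Theta$ and $\mathscr G\in\Gamma$, equation (3) satisfies*

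$$\|\Phi(1,0)-e^{\rho}I\|<\varepsilon,\qquad \rho=\frac{\operatorname{tr}A-\kappa\,\nu(\mathscr G)\operatorname{tr}D}{n}. \tag{6}$$

*Proof.* Put $E(t)=e^{-At}De^{At}$. Then $Z(t)=(I\otimes e^{-At})\Phi(t,0)$ solves (5).

We first check that the $E(t)$ are generating. Let $\mathcal B$ be the complex algebra generated by them and by $I$. Both $\mathcal B$ and its radical $J$ are invariant under conjugation by $e^{At}$. Since $J$ is nilpotent, $J\mathbb C^n$ is a proper subspace invariant under $A$ and $D$, so $J=0$.

Thus $\mathcal B$ is semisimple and its derivation $[A,\cdot\,]$ is inner. This means that $A=A_1+A_2$, where $A_1\in\mathcal B$ and $A_2$ commutes with $\mathcal B$. Then $A_2$ commutes with $A$ and $D$, and it is scalar by Schur's lemma. Hence $A\in\mathcal B$, so every subspace invariant under all $E(t)$ is invariant under $A$ and $D$. Burnside's theorem applies.

Next, $A_0=A-(\operatorname{tr}A/n)I$ is covariant. Differentiating (4) for two pairs $(A,D)$ and $(A',D')$ shows that $A'-TAT^{-1}$ commutes with a generating family. It is therefore scalar, and $A_0'=TA_0T^{-1}$.

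Apply Lemma 2 to $Y=-I\otimes A_0-(\kappa\nu\operatorname{tr}D/n)I$. Since $(I\otimes e^A)e^Y=e^\rho I$, we obtain (6). ∎

To return to the systems (1), we need a suitable constant gain.

**Lemma 3.** *Let $(A,B,C)$ be minimal, with $n\ge1$. There is a gain $K$ such that $(A,BKC)$ is similar to a direct sum of copies of one irreducible pair, and $\operatorname{tr}(KCB)>0$ if $CB\neq0$. For a SISO system, every $K\ne0$ with $KCB\ge0$ has these properties.*

*Proof.* Let $p$ be the normal rank of $H(s)=C(sI-A)^{-1}B$. By the Smith–McMillan form, each eigenvalue of $A$ has geometric multiplicity at most $p$ [20]. By the Hautus test, $(A,BK_1,K_2C)$ is then minimal for generic $K_1\in\mathbb R^{m\times p}$ and $K_2\in\mathbb R^{p\times q}$. Generically we also have $\det(K_2HK_1)\not\equiv0$, and $K_2CBK_1\ne0$ if $CB\ne0$. We may therefore assume that $m=q=p$ and that $H_0=H(s_0)$ is invertible for some real $s_0$.

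Suppose that $K$ is invertible and that the matrices $KH(s)$ have no common invariant subspace other than $0$ and $\mathbb C^p$. We claim that $(A,BKC)$ is irreducible. We have $BKC\ne0$ because $HKH\not\equiv0$. Let $W$ be invariant under $A$ and $BKC$, and put $U=\{u:Bu\in W\}$. Then $KCW\subseteq U$ and $KH(s)U\subseteq U$. If $U=\mathbb C^p$, controllability gives $W=\mathbb C^n$. If $U=0$, observability gives $W=0$. This proves the claim and settles the SISO case.

If $H_0^{-1}H(s)=h(s)I$ for a scalar function $h$, take $K=\pm H_0^{-1}$. Then $(A,B,KC)$ is a minimal realization of $\pm hI$, so it is similar to $p$ copies of a minimal SISO system. Since $KCB$ is scalar, the sign can be chosen as required.

Otherwise $R=H_0^{-1}H(s_1)$ is not scalar for some real $s_1$. In a generic basis all off-diagonal entries of $R$ are nonzero. A matrix $S$ that is diagonal in this basis, with distinct entries, forms an irreducible pair with $R$. Hence a generic $S$ does so too, and we may take it invertible, with $\operatorname{tr}(SH_0^{-1}CB)\ne0$ if $CB\neq0$. For $K=\pm SH_0^{-1}$ we have $KH(s_0)=\pm S$ and $KH(s_1)=\pm SR$. The claim applies, and it remains to choose the sign. ∎

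We can now prove the main result.

**Theorem 2 (Universal schedule).** *There is a schedule $\sigma^*$ on $[0,\infty)$, with weights bounded by a constant plus $\sqrt t$, that has the following property. For every system $\mathscr P$ there is a constant gain $K$ such that, on every graph in $\mathcal G$, the network (1), (2) has synchronization exponent*

$$\lambda=\mu(\mathscr P).$$

*If $\mathscr P$ is SISO, every $K\ne0$ with $KCB\ge0$ can be used.*

*Proof.* The irreducible pairs of each order form an open set. Hence the irreducible pairs of all orders are the union of an increasing sequence of compact sets $\Theta_k$. Let $\Gamma_k$ consist of the graphs in $\mathcal G$ with at most $k+2$ nodes. By Theorem 1 with $\kappa=k$, there is a schedule $\sigma^k$ on $[0,1]$ such that

$$\log\|\Phi(1,0)\|\le\frac{\operatorname{tr}A-k\,\nu(\mathscr G)\operatorname{tr}D}{n}+\frac1k\qquad\text{on }\Gamma_k\times\Theta_k. \tag{7}$$

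Let $w_k$ be a positive integer that bounds the weights of $\sigma^k$. Define $\sigma^*$ by running $\sigma^1$ for $w_2^2$ periods, then $\sigma^2$ for $w_3^2$ periods, and so on. For $k\geq2$ the block $\sigma^k$ is not used before time $w_k^2$. The weights at time $t$ are therefore bounded by $w_1+\sqrt t$.

Fix a graph in $\mathcal G$ and an irreducible pair with $\operatorname{tr}D\ge0$. Let $\gamma>\operatorname{tr}A/n$ if $\operatorname{tr}D=0$, and let $\gamma$ be any real number if $\operatorname{tr}D>0$. By (7), $\|\Phi(j+1,j)\|\le e^\gamma$ for all but finitely many integers $j$. An interval $[s,t]$ contains at most two incomplete periods, and Gronwall's inequality bounds their contribution. Hence, for some constant $c$,

$$\|\Phi(t,s)\|\le\exp\big(\gamma(t-s)+c(1+\sqrt t)\big),\qquad0\le s\le t. \tag{8}$$

Now let $\mathscr P$ be arbitrary. Choose $K$ by Lemma 3 for $(\tilde A,\tilde B,\tilde C)$, or arbitrarily if $\tilde n=0$. In Kalman coordinates the pair $(A,BKC)$ is block triangular. Its diagonal blocks are $(\tilde A,\tilde BK\tilde C)$ and pairs $(A',0)$, where the eigenvalues of $A'$ have real part at most $\mu_0$. Each diagonal block of (3) thus satisfies an estimate (8) for every $\gamma>\mu(\mathscr P)$.

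The off-diagonal blocks of (3) are $O(1+\sqrt t)$. By variation of constants the whole system satisfies (8), with a larger $c$. Therefore $\lambda\le\mu(\mathscr P)$, and Proposition 1 gives equality. ∎

In particular, the existence question has a complete answer.

**Proposition 2.** *For a system $\mathscr P$ and a graph in $\mathcal G$, the following are equivalent.*

1. *Some memoryless coupling synchronizes the network.*
2. *$\mathscr P$ is stabilizable and detectable, and $\operatorname{tr}\tilde A<0$ if $CB=0$ and $\tilde n\ge1$.*
3. *The schedule $\sigma^*$ synchronizes the network for some constant $K$.*
4. *Some periodic schedule synchronizes the network for some constant $K$.*

*Proof.* Condition 2 says that $\mu(\mathscr P)<0$. It follows from 1 by Proposition 1, and it implies 3 by Theorem 2. To obtain 4, take the same $K$ and repeat the schedule of Theorem 1, with $\kappa$ large and $\varepsilon$ small. The monodromy matrix is block triangular, and its diagonal blocks have spectral radius less than one. Each of 3 and 4 implies 1. ∎

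The next example shows that time variation, a third node and weights of both signs are all needed in Proposition 2.

**Example 1.** Consider the minimal system

$$\dot y=z+u,\qquad\dot z=y+2z,$$

with output $y$. Here $CB=1$ and $\mu=-\infty$. With $K=1$, the schedule $\sigma^*$ synchronizes it faster than any exponential on every graph in $\mathcal G$.

*Constant weights fail for every $N$.* For any complex $\alpha$, the matrix $A-\alpha BC-2I$ has determinant $-1$. Hence $A-\alpha BC$ has an eigenvalue within distance $1$ of $2$, and the synchronization region is empty.

*Time-varying weights fail for $N=2$.* The differences obey $\dot y=-k(t)y+z$, $\dot z=y+2z$ for some function $k$. The positive quadrant is invariant, and $\dot z\ge2z$ in it.

*Nonnegative time-varying weights fail for every $N$.* If $K<0$, equation (3) expands volume. If $K\ge0$, put $Y=\max_iy_i-\min_iy_i$ and $Z=\max_iz_i-\min_iz_i$. Almost everywhere $\dot Y\le Z$ and $\dot Z\ge2Z-Y$. Hence $Z-Y$ grows at least like $e^t$ if it is initially positive.

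**Remark 1.** If $\tilde A$ is cyclic, a generic rank-one gain makes $(\tilde A,\tilde BK\tilde C)$ irreducible. By Zariski-openness, almost every $K$ with $\operatorname{tr}(KCB)\ge0$ can then be used in Theorem 2. On the other hand, Theorem 2 cannot hold with bounded weights: take $\dot x=x+\varepsilon u$, $y=x$, $K=1$ and $\varepsilon>0$ small.

## 4 SISO Systems

In this section the input and the output are scalar, and we write $b,c$ for $B,C$.

### 4.1 Unweighted switching topologies

Example 1 has relative degree one. For higher relative degrees, negative weights can be avoided by switching directed links on and off. We use a theorem of San Martin and Tonelli [21, 22]: *a subsemigroup of $SL(d,\mathbb R)$ that has non-empty interior and acts transitively on the projective space $\mathbb{RP}^{d-1}$ is the whole group.*

**Theorem 3.** *Let $\mathscr P$ be a SISO system with $cb=0$, and let $\mathscr G$ be a connected graph that contains a triangle. A gain $K$ and a periodic schedule with weights in $\{0,1\}$ that synchronize the network exist if and only if $\mu(\mathscr P)<0$.*

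*Proof.* (Necessity) This follows from Proposition 1.

(Sufficiency) By the Kalman decomposition we may assume that $\mathscr P$ is minimal, of relative degree $r\ge2$. We first take $K=1/(cA^{r-1}b)$ and allow arbitrary nonnegative piecewise continuous weights.

Let the triangle have nodes $1,2,3$, and call a state *regular* if $y_1,y_2,y_3$ are distinct. Call a change of state *available* if it can be carried out with arbitrary accuracy in arbitrarily short time. Available changes can be concatenated, because for fixed weights the final state depends continuously on the initial one.

A *kick* of size $\gamma$ at node $l$ is the change $x_l\mapsto x_l+\gamma Kb$, with the other nodes unchanged. Since $cb=0$, a short pulse of area $\tau\ge0$ on $\sigma_{lj}$ approximates a kick of size $\tau(y_j-y_l)$. All positive kicks at $l$ are thus available if a neighbor has a larger output, and all negative kicks if a neighbor has a smaller one.

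*Step 1: at a regular state, all kicks on the triangle are available.* Say that $y_1<y_2<y_3$. By symmetry, only a positive kick at node 3 needs an argument. For node 2 use the normal form coordinates $(y_2,\dot y_2,\dots,y_2^{(r-1)},z)$, in which

$$\dot z=Fz+gy_2,\qquad y_2^{(r)}=cA^rx_2+\omega,\qquad \omega=\sum_j\sigma_{2j}(y_j-y_2).$$

Any value of $\omega$ can be produced while $y_1<y_2<y_3$, and any negative value while $y_2>y_1$. Let $\bar y$ be the initial value of $y_2$. For $R>0$ put

$$p(t)=\bar y+R\big(t/\varepsilon-(t/\varepsilon)^r\big),\qquad0\le t\le\varepsilon.$$

We prescribe $y_2$ in three phases, each of length $\varepsilon$:

1. Bring $y_2$ and its first $r-1$ derivatives to the values of $p$ and its derivatives at $0$.
2. Follow $p$.
3. Restore the original values of $y_2$ and of these derivatives.

In the first and third phases, Taylor polynomials with narrow cutoffs keep $y_2$ within $\varepsilon$ of $\bar y$, so the required $\omega$ can be produced. In the second phase $y_2\ge\bar y>y_1$, and for small $\varepsilon$

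$$\omega=-R\,r!\,\varepsilon^{-r}+O(\varepsilon^{1-r})<0,$$

so again it can be produced.

If $R$ is large, then $y_2>y_3$ in the middle of the second phase. At that moment we kick node 3 by a pulse on $\sigma_{32}$. The output $y_2$ is bounded independently of $\varepsilon$. Apart from the kick, $z$ and the states of the other nodes therefore change by $O(\varepsilon)$, and the kick is available.

*Step 2: from a regular state, every change is available.* Let $U\supseteq\{1,2,3\}$ be a set of nodes at which all kicks are available at all regular states. For small $h>0$ the vectors $b,e^{Ah}b,\dots,e^{A(n-1)h}b$ form a basis. Kicks at the times $0,h,\dots,(n-1)h$ can therefore steer the nodes of $U$ to any states.

At these times the output differences on the triangle are affine functions of the kick sizes. For small $h$ they are nonzero when all kicks vanish. The states are thus regular for a dense set of kick sizes. The nodes outside $U$ move by $O(h)$, so every change confined to $U$ is available.

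Suppose that $l\notin U$ has a neighbor $j\in U$. Move $U$ to a regular state in which $y_j-y_l$ has the desired sign, kick $l$, and move $U$ back. This shows that $l$ can be added to $U$. By connectedness we reach all nodes.

*Step 3: from single states to transition matrices.* Let $S$ be the semigroup of the matrices $e^{-T\operatorname{tr}A/n}\Phi(T,0)$, $T>0$, produced by nonnegative weights. Since $cb=0$, it lies in $SL=SL(V\otimes\mathbb R^n)$.

Let $G$ be the connected subgroup of $SL$ whose Lie algebra is generated by $I\otimes A_0$ and the $P_{ij}\otimes bc$. Apply Lemma 2 to this one system and graph, for which $\mathcal A=\mathbb R^{n\times n}$. It shows that the closure of $G$ contains $e^Y$ for all traceless $Y$, so $G$ is dense. The Lie algebra of $G$ is then invariant under conjugation by $SL$, and simplicity gives $G=SL$. By the accessibility theorem [23], $S$ has non-empty interior $S^\circ$.

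Let $e,e'\ne0$. The open set $S^\circ e$ contains a regular state. By Step 2, some element of $S$ maps that state into the open set $(S^\circ)^{-1}e'$. Thus $S$ is transitive on nonzero vectors, and the quoted theorem gives $S=SL$. In particular, some nonnegative weights yield $\Phi(T,0)=e^{T\operatorname{tr}A/n}I$, which is a strict contraction.

Let $w>0$ bound the sum of these weights. By fast time-sharing they are weak limits of schedules with values in $\{0,w\}$, and the transition matrices converge. Choose such a schedule with $\|\Phi(T,0)\|<1$, repeat it periodically, and absorb $w$ into $K$. ∎

**Example 2.** Let $\mathscr P$ be a minimal realization of $1/d(s)$, where $d(s)=(s-1)(s-2)(s+4)$. The derivative $d'$ has a root in $(1,2)$. By the Gauss–Lucas theorem, $d+\alpha$ is not Hurwitz for any complex $\alpha$, so no constant weights synchronize this system. Since $\mu=-1/3$, switching the directed links of a triangle on and off does.

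On the path $1-2-3$, however, nonnegative weights fail. The vector $\xi=(y_1-y_2,\ y_3-y_2)$ obeys $d(\partial_t)\xi=-KM(t)\xi$, where $M(t)$ has nonnegative entries. For $K\le0$ this is a cascade of first order systems with positive feedback, and it has solutions that grow at least like $e^{2t}$.

For $K>0$, reversing time gives $(\partial+1)(\partial+2)(\partial-4)\xi=KM\xi$, again a cascade with positive feedback. Hence $\|\Phi(t,0)^{-1}\|$ is at least a constant times $e^{4t}$. Since $\det\Phi(t,0)=e^{-2t}$, the product of the five largest singular values of $\Phi(t,0)$ is unbounded. The triangle in Theorem 3 therefore cannot simply be omitted.

### 4.2 Nonlinear oscillators

Lemma 2 also applies when the family of systems consists of all trajectories on an attractor. This gives a schedule that needs no knowledge of the trajectory being followed. Consider

$$\dot x_i=f(x_i)+bu_i,\qquad y_i=cx_i, \tag{9}$$

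with $f$ real-analytic. Let $\varphi^t$ be the flow of $f$, and let $\Psi(t,\theta)$ be its Jacobian at $\theta$.

**Theorem 4.** *Let $\Omega$ be a compact, invariant and asymptotically stable set of $f$. Assume that*

1. *for each $\theta\in\Omega$, the vectors $\Psi(t,\theta)^{-1}b$, $t\in\mathbb R$, span $\mathbb R^n$, and so do the vectors $(c\Psi(t,\theta))^T$;*
2. *either $cb\ne0$, or $\det\Psi(k_0,\cdot)<1$ on $\Omega$ for some integer $k_0\ge1$.*

*Then for every $K\ne0$ and every graph in $\mathcal G$ there is a schedule of period one with the following property. Every solution of (9), (2) that starts sufficiently close to $\{(\theta,\dots,\theta):\theta\in\Omega\}$ synchronizes exponentially.*

*Proof.* Take $\Theta=\Omega$ and $E(t,\theta)=K\Psi(t,\theta)^{-1}bc\,\Psi(t,\theta)$. The map $E$ is analytic because the flow is jointly analytic and $\Omega$ is compact. Along the synchronous solution from $\theta$, the transversal linearization has transition matrix $(I\otimes\Psi(t,\theta))Z(t)$, where $Z$ solves (5).

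Suppose that a subspace invariant under all $E(t,\theta)$ contains $w\ne0$. The analytic function $c\Psi(t,\theta)w$ is not identically zero, so the subspace contains all vectors $\Psi(t,\theta)^{-1}b$. Hence the family is generating. By analyticity, so is its restriction to $t\in[0,1]$.

We construct a metric on $\Omega$ by a Perron–Frobenius argument for positive maps, as in [24]. For symmetric $Q$ put

$$\mathcal T_\theta(Q)=\int_0^1E(t,\theta)^TQ\,E(t,\theta)\,dt.$$

If $R\ge0$ and $\mathcal T_\theta(R)\le\alpha R$, then $\ker R$ is invariant under all $E(t,\theta)$. Hence $R=0$ or $R>0$.

By Brouwer's theorem, $\mathcal T_\theta$ has a positive-semidefinite eigenvector, which is therefore definite. It is unique up to scale. Indeed, let $Q,Q'$ be two such eigenvectors, with eigenvalues $\alpha\ge\alpha'$. Choose $\gamma>0$ so that $R=Q'-\gamma Q$ is positive-semidefinite and singular. Then $\mathcal T_\theta(R)\le\alpha'R$, so $R=0$. By uniqueness and compactness, the eigenvector of trace one is continuous in $\theta$. Let $Q(\theta)$ be its positive multiple of determinant one.

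Write $\Psi=\Psi(1,\theta)$ and $\delta(\theta)=(\det\Psi)^{1/n}$, and set

$$Q_1(\theta)=\delta(\theta)^{-2}\,\Psi^TQ(\varphi^1\theta)\,\Psi.$$

Since $E(t,\varphi^1\theta)=\Psi E(t+1,\theta)\Psi^{-1}$, this is the normalized eigenvector obtained by integrating over $[1,2]$ instead of $[0,1]$. If (4) holds, with $T$ scaled so that $|\det T|=1$, uniqueness shows that both $Q$ and $Q_1$ transform by $Q\mapsto T^{-T}QT^{-1}$. Therefore

$$a=\tfrac12\log(Q_1^{-1}Q)$$

is continuous, covariant and traceless. It satisfies $(e^a)^TQ_1e^a=Q$, that is,

$$(\Psi e^a)^TQ(\varphi^1\theta)\,(\Psi e^a)=\delta(\theta)^2Q(\theta). \tag{10}$$

By Lemma 2, the transversal linearization over one period can be made uniformly close to

$$M(\theta)=e^{-\kappa\nu Kcb/n}\,I\otimes\Psi e^{a(\theta)}.$$

By (10), there is a constant $c_0$, depending only on $Q$, such that

$$\|M(\varphi^{k-1}\theta)\cdots M(\theta)\|\le c_0\,e^{-k\kappa\nu Kcb/n}\big(\det\Psi(k,\theta)\big)^{1/n}.$$

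By assumption 2 we can choose $\kappa$ and $k$ so that this is less than $1/4$ on $\Omega$. A sufficiently accurate schedule, repeated periodically, then has a transversal linearization of norm less than $1/3$ over $k$ periods.

Let $\bar x$ be the mean of the states. The time-$k$ map $(\bar x,e)\mapsto(\bar x',e')$ of the network is smooth near $\Omega\times\{0\}$ and sends $(\bar x,0)$ to $(\varphi^k\bar x,0)$. Sublevel sets of a Lyapunov function give arbitrarily small compact neighborhoods $U$ of $\Omega$ with $\varphi^k(U)\subset\operatorname{int}U$. For $U$ and $\eta>0$ small enough, $\bar x\in U$ and $\|e\|\le\eta$ imply $\bar x'\in U$ and $\|e'\|\le\|e\|/2$. Within $k$ periods the error grows by at most a fixed factor, so iteration completes the proof. ∎

Assumption 2 holds whenever $\operatorname{div}f<0$ on $\Omega$, and for every exponentially stable limit cycle.

**Example 3 (Rössler oscillators).** Consider

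$$\dot x=-y-z,\qquad\dot y=x+\alpha y,\qquad\dot z=\beta+z(x-\gamma)+u,\qquad\beta\ne0,$$

with output $z$. For standard chaotic parameters, numerical computations give a master stability function that is positive at all positive coupling strengths [25].

The variational system is

$$\dot\xi=-\eta-\zeta,\qquad\dot\eta=\xi+\alpha\eta,\qquad\dot\zeta=z\xi+(x-\gamma)\zeta+u.$$

It is controllable through the chain $u\to\zeta\to\xi\to\eta$. Since $\beta\ne0$, the analytic function $z(t)$ is not identically zero. Hence $u\equiv0$ and $\zeta\equiv0$ force $\xi\equiv0$ and then $\eta\equiv0$, so the system is observable. Finally, $cb=1$. Theorem 4 therefore applies to every compact, invariant and asymptotically stable set of this oscillator.

## 5 Conclusions

For three or more identical linear systems, scheduled signed weights with a constant gain synchronize every system that any memoryless coupling of relative outputs can synchronize. The condition is stabilizability, detectability and, when $CB=0$, one trace inequality. The dependence on parity found for constant weights disappears. Moreover, one schedule attains the optimal exponent for all models and all connected graphs, and for SISO systems only a sign remains to be chosen.

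The approximation argument gives no practical estimate of the switching rate, of the size of the weights or of the transients. Such estimates remain open, as does the characterization for nonnegative weights outside the setting of Theorem 3.

## References

1. T. Xia and L. Scardovi, "Output-feedback synchronizability of linear time-invariant systems," arXiv:1512.01910, 2015.
2. J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.
3. L. Scardovi and R. Sepulchre, "Synchronization in networks of identical linear systems," *Automatica*, vol. 45, 2009.
4. Z. Li, Z. Duan, G. Chen and L. Huang, "Consensus of multiagent systems and synchronization of complex networks: a unified viewpoint," *IEEE Trans. Circuits Syst. I*, vol. 57, 2010.
5. R. W. Brockett, "A stabilization problem," in *Open Problems in Mathematical Systems and Control Theory*, Springer, 1999.
6. G. A. Leonov, "Brockett's problem in the theory of stability of linear differential equations," *St. Petersburg Math. J.*, vol. 13, 2002.
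7. L. Moreau and D. Aeyels, "Periodic output feedback stabilization of single-input single-output continuous-time systems with odd relative degree," *Systems Control Lett.*, vol. 51, 2004.
8. Z. Sun, "A time-varying matrix solution to the Brockett decentralized stabilization problem," arXiv:2303.15924, 2023.
9. Z. Artstein and G. Weiss, "State nullification by memoryless output feedback," *Math. Control Signals Systems*, vol. 17, 2005.
10. K.-K. Zhang and E. Fridman, "Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems," arXiv:2610.38417, 2026.
11. S. M. Meerkov, "Principle of vibrational control: theory and applications," *IEEE Trans. Automat. Control*, vol. 25, 1980.
12. L. Arnold, H. Crauel and V. Wihstutz, "Stabilization of linear systems by noise," *SIAM J. Control Optim.*, vol. 21, 1983.
13. B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems Control Lett.*, vol. 6, 1985.
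14. Y. Zhang and S. H. Strogatz, "Designing temporal networks that synchronize under resource constraints," *Nat. Commun.*, vol. 12, 2021.
15. Y. Zhang and S. P. Cornelius, "Tempological control of network dynamics," arXiv:2510.10926, 2025.
16. V. Jurdjevic and I. Kupka, "Control systems on semi-simple Lie groups and their homogeneous spaces," *Ann. Inst. Fourier*, vol. 31, 1981.
17. J.-S. Li and N. Khaneja, "Ensemble control of Bloch equations," *IEEE Trans. Automat. Control*, vol. 54, 2009.
18. E. Formanek, "Central polynomials for matrix rings," *J. Algebra*, vol. 23, 1972.
19. J. M. G. Fell, "The structure of algebras of operator fields," *Acta Math.*, vol. 106, 1961.
20. T. Kailath, *Linear Systems*, Prentice-Hall, 1980.
21. L. A. B. San Martin, "Invariant control sets on flag manifolds," *Math. Control Signals Systems*, vol. 6, 1993.
22. L. A. B. San Martin and P. A. Tonelli, "Semigroup actions on homogeneous spaces," *Semigroup Forum*, vol. 50, 1995.
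23. V. Jurdjevic and H. J. Sussmann, "Control systems on Lie groups," *J. Differential Equations*, vol. 12, 1972.
24. D. E. Evans and R. Høegh-Krohn, "Spectral properties of positive maps on C*-algebras," *J. London Math. Soc.*, vol. 17, 1978.
25. L. Huang, Q. Chen, Y.-C. Lai and L. M. Pecora, "Generic behavior of master-stability functions in coupled nonlinear dynamical systems," *Phys. Rev. E*, vol. 80, 2009.
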